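# SWITCHING SURFACES OF BROWNIAN BANDITS AND THE TOTAL VARIATION OF THE GITTINS INDEX

Claude

*Autonomous unpublished manuscript*

An arm of a continuous time bandit moves like Brownian motion in $R^n$ and pays a bounded function of its state. The level surfaces of its Gittins index are the surfaces on which an index strategy leaves the arm. It is shown that, for every discount rate $\beta>0$, the total variation of the index is at most $n$ times that of the reward, and that the constant $n$ is best possible. Thus, when area is integrated over all levels, the switching surfaces are at most $n$ times as large as those of the myopic rule. The same bound holds on compact $n$-dimensional manifolds without boundary whose Ricci curvature is at least $-2\beta(1-1/n)$, and for $n\ge2$ this threshold cannot be lowered. The proof uses no regularity of the free boundaries.

**Table of contents**

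1. Introduction
2. The model and the variation inequality
3. The retirement problem
4. A Bochner inequality
5. Arms with a compact state space
6. Euclidean arms
7. Rewards carried by a ball
8. Arms with drift
9. Future research

*AMS 2020 subject classifications.* Primary 60G40, 93E20; secondary 35R35, 42B25, 58J65.

*Key words and phrases.* Multi-armed bandits, Gittins index, switching surface, total variation, obstacle problem, maximal function, Hele-Shaw flow.

## 1. Introduction.

**1.1.** A gambler who faces a multi-armed bandit does best by replacing the reward function of each arm with its Gittins index [11] and then acting myopically. Our purpose is to measure how much geometric complexity this replacement can add. For the diffusion bandits of Karatzas [13] and Mandelbaum [16] it adds none. Their arms are one-dimensional with increasing rewards, the indices increase as well, and the state space of two arms is divided by a single switching curve ([16], Section 1.7).

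Index strategies remain optimal for far more general arms ([10], [14] and [4]). When an arm moves in $R^n$, however, switching takes place on the level surfaces of its index, and these are free boundaries for which there is no general formula. How large are they, compared with the level surfaces of the reward? The question does not seem to have been asked. We answer it for Brownian arms with bounded rewards.

**1.2.** An example shows what to expect. A Brownian motion in $R^n$ pays at rate 1 while it is in the unit ball and pays nothing outside. The alternative is a safe arm that pays at a constant rate $m\in(0,1)$. A myopic gambler abandons the Brownian arm on the unit sphere. An optimal gambler accepts some losses in the hope of a return, and abandons it on a larger sphere. As the discount rate decreases to 0, the radius of that sphere tends to $m^{-1/n}$ (see Section 7.1). Foresight therefore multiplies the area of the switching surface by $m^{-(n-1)/n}$. For $n\ge2$ this factor is unbounded, but

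$$\int_0^1 m^{-(n-1)/n}\,dm=n. \tag{1.1}$$

**1.3.** The example turns out to be the worst one. Let $r$ be any bounded reward on $R^n$, and let $M$ be the index of the Brownian arm at any discount rate $\beta>0$. With area understood as perimeter in the sense of De Giorgi, Theorem 1 states that

$$\int_{-\infty}^{\infty}\operatorname{Per}\{M>m\}\,dm\le n\int_{-\infty}^{\infty}\operatorname{Per}\{r>m\}\,dm. \tag{1.2}$$

When $r$ is an indicator function, the factor $m^{-(n-1)/n}$ is valid at each separate level (Theorem 2). Both results also hold on a compact manifold without boundary, provided that the Ricci curvature is at least $-2\beta(1-1/n)$. The constants are sharp on $R^n$, and so is the curvature threshold in (1.2) when $n\ge2$ (Theorem 3). Reversible diffusions on compact manifolds are covered under a curvature-dimension condition (Theorem 9).

**1.4.** The closest earlier estimates come from the theory of free boundaries. The set $\{M>m\}$ is the noncoincidence set of an obstacle problem. For $0\le r\le1$ these sets evolve, in the time $t=-\log m$, by the Hele-Shaw model of tumor growth of Perthame, Quirós and Vázquez [19]. The function $-\log M$ is then the arrival time, whose regularity is studied for a related model in [9].

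Estimates of bounded variation for obstacle problems go back to Brézis and Kinderlehrer [7]; for the growth model see [19] and [17]. In our setting an estimate of this kind says that the variation of $r$ does not increase when $r$ is replaced by the constant $m$ on $\{M>m\}$. For an indicator reward it gives the factor $m^{-1}$, which is not integrable. For a general reward it controls only the area weighted by the jump $m-r$, and that jump may be arbitrarily small. The step taken here is to show that the variation actually *decreases* as $m$ is lowered, at a rate of at least $1/n$ times the unweighted area (Proposition 8). The gain comes from the square root of a function that Weinberger [22] used for Serrin's symmetry theorem.

**1.5.** The index is also a maximal function. For an undiscounted arm that moves to the right at unit speed it is the one-sided Hardy–Littlewood maximal function. Hence (1.2) is the analog, for optimal stopping, of the endpoint gradient bound that Hajłasz and Onninen [12] asked about for averages over balls.

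In one dimension, Aldaz and Pérez Lázaro [1] proved that bound with the best constant 1 for uncentered averages. In higher dimensions it was proved for cubes by Weigt [21], and recently for centered disks [18] and centered balls [15]. Carneiro and Weigt [8] study how the constant must grow with the dimension, and Spector and Stockdale [20] use a related balayage to estimate the weak type constant. These results do not apply to the index, because variation bounds are not inherited through pointwise comparison. They also leave the best constants undetermined, whereas the constant in (1.2) is exact in every dimension.

**1.6.** The model and the main theorems are in Section 2. Section 3 collects the facts needed about optimal retirement, and Section 4 contains the basic inequality. The theorems are proved for compact state spaces in Section 5 and transferred to $R^n$ in Section 6. Sharpness is the subject of Section 7, drift is added in Section 8, and Section 9 lists open questions. A reader who wants only the main idea may read Sections 2, 3.2 and 4.1.

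## 2. The model and the variation inequality.

**2.1.** The *state space* $S$ is either $R^n$ or a compact connected smooth Riemannian manifold without boundary, of dimension $n\ge1$. In the second case we simply say that $S$ is compact. A *Brownian arm* consists of the diffusion $X=\{X(t),\ t\ge0\}$ on $S$ with generator $\frac12\Delta$ and a bounded Borel *reward function* $r$. Given a discount rate $\beta>0$, the *index function* is defined as in [16], (4.1), by

$$M(x)=\sup_{\tau>0}\frac{E_x\int_0^\tau e^{-\beta t}r(X(t))\,dt}{E_x\int_0^\tau e^{-\beta t}\,dt}. \tag{2.1}$$

The supremum is over a.s. positive, possibly infinite, stopping times of the usual filtration of $X$. Clearly $\inf r\le M\le\sup r$. Write

$$\Omega_m=\{x\in S: M(x)>m\}.$$

For compact $S$ we shall use the condition

$$\operatorname{Ric}\ge-2\beta\Big(1-\frac1n\Big). \tag{2.2}$$

It holds for every $\beta$ on flat tori and on spheres.

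**2.2.** Integrals written without a differential are taken with respect to volume, and $|S|$ is the volume of $S$. The *total variation* of a locally integrable function $f$ is

$$\operatorname{TV}(f)=\sup_\Psi\int f\operatorname{div}\Psi,$$

where $\Psi$ ranges over smooth compactly supported vector fields with $|\Psi|\le1$. The *perimeter* of a set $G$ is $\operatorname{Per}(G)=\operatorname{TV}(1_G)$. For a smooth set this is the area of the boundary. When the fields are required to be supported in an open set $O$, we write $\operatorname{TV}(f;O)$ and $\operatorname{Per}(G;O)$. The following properties are standard ([2], Chapter 3).

2.2.A. TV is a seminorm, with possibly infinite values, that is lower semicontinuous under convergence in the sense of distributions. It equals $\int|\nabla f|$ when $f$ is Lipschitz.

2.2.B. (Coarea formula.) $\operatorname{TV}(f)=\int_{-\infty}^\infty\operatorname{Per}\{f>m\}\,dm$.

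**2.3.** By 2.2.B, the first of our theorems is the same as (1.2).

**THEOREM 1.** *Suppose that $S=R^n$, or that $S$ is compact and satisfies* (2.2). *Then, for every bounded Borel reward $r$,*

$$\operatorname{TV}(M)\le n\operatorname{TV}(r). \tag{2.3}$$

**THEOREM 2.** *Let $S$ be as in Theorem* 1, *and let $r=1_G$ for a Borel set $G$. Then*

$$\operatorname{Per}(\Omega_m)\le m^{-(n-1)/n}\operatorname{Per}(G),\qquad 0<m<1. \tag{2.4}$$

**THEOREM 3.** *Fix $\beta>0$.*

(a) *On $R^n$, and on every flat torus, neither the factor $n$ in* (2.3) *nor, for any $m$, the factor in* (2.4) *can be decreased.*

(b) *If $n\ge2$ and $K>2\beta(1-1/n)$, there are a compact $S$ with $\operatorname{Ric}=-K$ and an indicator reward for which* (2.3) *fails.*

REMARK. If $r$ is Lipschitz on $R^n$, then so is $M$, by translation invariance. In that case (2.3) reads $\int|\nabla M|\le n\int|\nabla r|$.

**2.4.** To read Theorem 1 in a $d$-armed bandit, fix the states of the other arms, which do not move while our arm is pulled. Let $z$ be the largest of their indices and $z'$ the largest of their immediate rewards. Add a constant subsidy $c$ to $r$, so that the index becomes $M+c$. An index strategy strictly prefers our arm on $\{M>z-c\}$, and a myopic gambler does so on $\{r>z'-c\}$. Whatever the states of the other arms, the perimeter of the first set, integrated over $c$, is at most $n$ times that of the second.

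## 3. The retirement problem.

**3.1.** Put

$$\lambda=2\beta,\qquad L=\Delta-\lambda.$$

Let $D$ be the space of bounded continuous functions $u$ for which the distribution $Lu$ is a bounded function. For $u\in D$, the function $2u$ is the $\beta$-resolvent of $-Lu$. The strong Markov property therefore gives, for every stopping time $\tau$,

$$2u(x)=2E_x\big[e^{-\beta\tau}u(X(\tau))\big]-E_x\int_0^\tau e^{-\beta t}Lu(X(t))\,dt. \tag{3.1}$$

Null sets do not matter here, because $X$ has a transition density.

From now until the end of Section 5, $S$ is compact. By elliptic regularity, $\|u\|_{W^{2,n+1}}\le C\|Lu\|_\infty$ for $u\in D$, and $W^{2,n+1}$ embeds compactly in $C^1$. The next lemma is classical [5]. We include its proof because the approximation in it will be used.

**LEMMA 4.** *For a bounded Borel function $f$ there is a unique $u\in D$ such that*

$$u\ge0,\qquad Lu+f\le0,\qquad u\,(Lu+f)=0\quad\text{a.e.} \tag{3.2}$$

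*It is given by*

$$2u(x)=\sup_{\tau\ge0}E_x\int_0^\tau e^{-\beta t}f(X(t))\,dt. \tag{3.3}$$

*Moreover, $u$ is the limit in $C^1$, as $\varepsilon\downarrow0$, of functions $u_\varepsilon\in D$ that satisfy*

$$Lu_\varepsilon+f+u_\varepsilon^-/\varepsilon=0,\qquad u_\varepsilon\le\|f^+\|_\infty/\lambda. \tag{3.4}$$

PROOF. Suppose that $u\in D$ satisfies (3.2). By (3.1), $2u(x)$ dominates each expectation in (3.3), with equality when $\tau$ is the entrance time of $\{u=0\}$. This proves (3.3) and uniqueness.

Let $u_\varepsilon$ minimize over $H^1(S)$ the coercive convex functional

$$\int\Big(|\nabla u|^2+\lambda u^2+\varepsilon^{-1}(u^-)^2-2fu\Big).$$

Its Euler equation is the equation in (3.4). Testing it with $(u_\varepsilon-\|f^+\|_\infty/\lambda)^+$ and with $(u_\varepsilon+\varepsilon\|f\|_\infty)^-$ shows that

$$-\varepsilon\|f\|_\infty\le u_\varepsilon\le\|f^+\|_\infty/\lambda.$$

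Hence $|Lu_\varepsilon|\le2\|f\|_\infty$, and the $u_\varepsilon$ are relatively compact in $C^1$. Any limit point $u$ as $\varepsilon\downarrow0$ belongs to $D$, is nonnegative and satisfies $Lu+f\le0$. On a compact subset of $\{u>0\}$ the term $u_\varepsilon^-$ eventually vanishes, so $Lu+f=0$ there. Thus $u$ solves (3.2), and uniqueness gives convergence of the whole family. □

**3.2.** Let $v_m$ be the solution of (3.2) with $f=r-m$. Then $2v_m$ is the value of the arm to a gambler who pays a fee at rate $m$ and may retire at any time, as in Whittle [23]. Define the *capped reward* $r_m$ and the *gap* $g_m$ by

$$r_m=m\,1_{\Omega_m}+r\,1_{S\setminus\Omega_m},\qquad g_m=m-r_m=(m-r)1_{S\setminus\Omega_m}.$$

They have the following properties.

3.2.A. For each $x$, the function $m\mapsto v_m(x)$ is convex, with slopes in $[-1/\lambda,0]$. Also $\{v_m>0\}=\Omega_m$.

Indeed, (3.3) exhibits $v_m(x)$ as a supremum of affine functions of $m$ with such slopes. The second assertion follows by comparing (3.3) with (2.1), since under $P_x$ a stopping time is either a.s. zero or a.s. positive. In particular $\Omega_m$ is open.

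3.2.B. $r_m=r+Lv_m$ a.e. Moreover, $0\le g_{m'}\le g_m$ a.e. when $m'\le m$.

On $\Omega_m$ the identity is part of (3.2). Off $\Omega_m$ it holds because the first and second derivatives of a function in $W^{2,n+1}$ vanish a.e. on its zero set. The inequality in (3.2) now says that $g_m\ge0$. Monotonicity follows from the formula for $g_m$, since $\Omega_m\subset\Omega_{m'}$.

3.2.C. For $h>0$, let $p=(v_{m-h}-v_m)/h$. Then $0\le p\le1/\lambda$, the function $p$ vanishes off $\Omega_{m-h}$, and

$$hLp=r_{m-h}-r_m=g_m-g_{m-h}-h. \tag{3.5}$$

Consequently $p$ is the solution of (3.2) with $f=1-g_m/h$.

The first assertions are immediate from 3.2.A and 3.2.B. For the last one, note that $Lp+f=-g_{m-h}/h$, which is nonpositive and vanishes on $\Omega_{m-h}$.

## 4. A Bochner inequality.

**4.1.** This subsection is motivation only and is not used in the proofs. Suppose that $S$ is flat, that $\lambda$ is negligible and that all objects are smooth. The function $q=-\partial v_m/\partial m$ then solves $\Delta q=-1$ in $\Omega_m$ and vanishes on the boundary. As $m$ decreases, the boundary advances with speed $|\nabla q|/(m-r)$. A first variation gives

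$$\frac d{dm}\operatorname{TV}(r_m)\ge\int_{\partial\Omega_m}\partial_\nu|\nabla q|,$$

where $\nu$ is the outer normal. The right side is nonnegative because $|\nabla q|$ is subharmonic. This is the classical estimate of Section 1.4.

Weinberger [22] used the subharmonicity of $|\nabla q|^2+2q/n$. By the argument that gives Kato's inequality, its square root $Q$ is still subharmonic. On the boundary, $\partial_\nu Q=\partial_\nu|\nabla q|-1/n$. The right side above is therefore at least $\operatorname{Per}(\Omega_m)/n$, and integration over $m$ gives (2.3).

In reality the free boundaries may be singular. We shall replace $q$ by the difference quotient in 3.2.C, and the boundary integral by an integration by parts over all of $S$.

**4.2.** The following lemma is the only place where curvature enters.

**LEMMA 5.** *Let $S$ be compact and satisfy* (2.2). *Let $u\in D$, let $\phi$ be a smooth function on $R$ that is strictly positive on the range of $u$, and put*

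$$\kappa=\tfrac12\phi',\qquad Q=\big(|\nabla u|^2+\phi(u)\big)^{1/2},\qquad\Psi=\nabla u/Q.$$

*Then*

$$\int Lu\,\operatorname{div}\Psi\ \ge\ \int\frac{\big(\kappa'(u)+\lambda/n\big)|\nabla u|^2-\kappa(u)\big(\Delta u+n\kappa(u)\big)}{Q}. \tag{4.1}$$

*Also, for every bounded Borel function $f$,*

$$\Big|\int f\operatorname{div}\Psi\Big|\le\operatorname{TV}(f). \tag{4.2}$$

PROOF. Suppose first that $u$ is smooth. Then (4.2) holds because $|\Psi|<1$. Write $\kappa$ and $\kappa'$ for $\kappa(u)$ and $\kappa'(u)$, and let $Y=\nabla^2u+\kappa\,\mathrm{Id}$. Differentiating $Q^2$ gives $\nabla Q=Y\Psi$. Hence $|\nabla Q|\le|Y|$, where $|Y|$ is the Hilbert–Schmidt norm. By Bochner's formula,

$$\tfrac12\Delta Q^2=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u+\operatorname{Ric}(\nabla u,\nabla u)+\kappa\Delta u+\kappa'|\nabla u|^2.$$

Since $|Y|^2=|\nabla^2u|^2+2\kappa\Delta u+n\kappa^2$, we have

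$$|\nabla^2u|^2+\kappa\Delta u=|Y|^2-\kappa(\Delta u+n\kappa). \tag{4.3}$$

Furthermore, by (2.2),

$$\nabla u\cdot\nabla\Delta u+\operatorname{Ric}(\nabla u,\nabla u)\ge\nabla u\cdot\nabla Lu+(\lambda/n)|\nabla u|^2.$$

It follows that

$$Q\Delta Q=\tfrac12\Delta Q^2-|\nabla Q|^2\ge\nabla u\cdot\nabla Lu+(\kappa'+\lambda/n)|\nabla u|^2-\kappa(\Delta u+n\kappa).$$

Divide by $Q$ and integrate over $S$. Since $\int\Delta Q=0$ and $\int\Psi\cdot\nabla Lu=-\int Lu\operatorname{div}\Psi$, the result is (4.1).

For general $u\in D$, choose smooth $u_j$ that converge to $u$ in $W^{2,n+1}$, and hence in $C^1$. The corresponding $Q_j$ converge uniformly to $Q>0$, while $\operatorname{div}\Psi_j\to\operatorname{div}\Psi$ and $\Delta u_j\to\Delta u$ in $L^2$. Both inequalities pass to the limit. □

## 5. Arms with a compact state space.

**5.1.** Throughout this section $S$ is compact and satisfies (2.2). We first lower the fee by a single step.

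**PROPOSITION 6.** *Let $h>0$, $0<\rho<1/\lambda$ and $p=(v_{m-h}-v_m)/h$. Then*

$$\operatorname{TV}(r_{m-h})+\frac{(1-\lambda\rho)h}{n}\operatorname{TV}\Big(\frac p\rho\wedge1\Big)\le\operatorname{TV}(r_m)+\frac2\rho\int g_m\sqrt p. \tag{5.1}$$

PROOF. We may assume that $\operatorname{TV}(r_m)<\infty$. Let $u=u_\varepsilon$ be the approximation of $p$ supplied by Lemma 4 and 3.2.C, with $f=1-g_m/h\le1$. Thus $u\le1/\lambda$. Put $w=r_m+hLu$. By (3.4),

$$w=m-h-(h/\varepsilon)u^-,\qquad\text{and}\qquad Lu+1=g_m/h\ \text{ a.e. on }\{u>0\}. \tag{5.2}$$

Choose $\sigma>0$ with $\rho+\sigma<1/\lambda$. Let $\chi$ be a smooth nondecreasing function that equals 0 on $(-\infty,0]$ and 1 on $[\sigma,\infty)$. For $0<\delta<\rho$, define

$$\kappa(s)=\chi(s-\delta)\,\frac{1-\lambda s}{n},\qquad\phi(s)=\sigma+2\int_{-\infty}^s\kappa(t)\,dt.$$

For $s\le1/\lambda$ we have $0\le\kappa(s)\le1$ and $\phi(s)\ge\sigma$, so Lemma 5 applies to $u$. Three elementary estimates are needed.

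5.1.A. With $\gamma=(1-\lambda\rho-\lambda\sigma)/n$, we have $\kappa'(s)+\lambda/n\ge\gamma\,\chi'(s-\delta)$.

This holds because $\chi\le1$ and $\chi'(s-\delta)$ vanishes for $s\ge\rho+\sigma$.

5.1.B. On $\{u\le\delta+\sigma\}$ we have $|\nabla u|^2/Q\ge|\nabla u|-\sqrt{3\sigma}$.

Indeed, $\phi(u)\le3\sigma$ on that set, so $Q\le|\nabla u|+\sqrt{3\sigma}$.

5.1.C. For fixed $s\le1/\lambda$, we have $\int_0^\rho\kappa(s)\phi(s)^{-1/2}\,d\delta\le2\sqrt{s^+}$.

Only $s>0$ needs proof. Put $c=(1-\lambda s)/n\in[0,1]$ and $H(t)=\int_{-\infty}^t\chi(y)\,dy\le t^+$. Then $\kappa(s)=cH'(s-\delta)$ and, because $1-\lambda t$ decreases in $t$, $\phi(s)\ge\sigma+2cH(s-\delta)$. Therefore

$$\frac{\kappa(s)}{\sqrt{\phi(s)}}\le-\frac{\partial}{\partial\delta}\sqrt{\sigma+2cH(s-\delta)}.$$

The integral of the right side over $(0,\rho)$ is at most $\sqrt{\sigma+2s}-\sqrt\sigma\le2\sqrt s$.

We now estimate $h\int Lu\operatorname{div}\Psi$ from both sides. Where $\kappa(u)>0$ we have $u>0$, and then (5.2) gives

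$$\Delta u+n\kappa(u)\le\Delta u+1-\lambda u=g_m/h.$$

Insert this in (4.1), and use $Q\ge\sqrt{\phi(u)}$, 5.1.A and 5.1.B. The result is

$$h\int Lu\operatorname{div}\Psi\ge h\gamma\int\chi'(u-\delta)\big(|\nabla u|-\sqrt{3\sigma}\big)-\int g_m\frac{\kappa(u)}{\sqrt{\phi(u)}}. \tag{5.3}$$

In the other direction, $hLu=w-r_m$. By (5.2), $w$ is Lipschitz with $\nabla w=(h/\varepsilon)1_{\{u<0\}}\nabla u$. Hence, by 5.1.B and (4.2),

$$\begin{aligned}h\int Lu\operatorname{div}\Psi&=-\int\nabla w\cdot\Psi-\int r_m\operatorname{div}\Psi\\&\le-\operatorname{TV}(w)+\frac h\varepsilon\sqrt{3\sigma}\,|S|+\operatorname{TV}(r_m).\end{aligned} \tag{5.4}$$

Combine (5.3) with (5.4) and average over $\delta\in(0,\rho)$. The last term of (5.3) is handled by 5.1.C. The average of $\chi'(u-\delta)$ is $[\chi(u)-\chi(u-\rho)]/\rho$. It lies between 0 and $1/\rho$, and it converges to $\rho^{-1}1_{\{0<u\le\rho\}}$ as $\sigma\downarrow0$. Letting $\sigma\downarrow0$ with $\varepsilon$ fixed, we obtain

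$$\operatorname{TV}(w)+\frac{(1-\lambda\rho)h}{n}\operatorname{TV}\Big(\frac{u^+}\rho\wedge1\Big)\le\operatorname{TV}(r_m)+\frac2\rho\int g_m\sqrt{u^+}.$$

Finally let $\varepsilon\downarrow0$. Then $u\to p$ uniformly, and $w\to r_m+hLp=r_{m-h}$ in the sense of distributions. Now (5.1) follows from 2.2.A. □

**5.2.** The last term in (5.1) is an error. It arises where the arm is worth playing at the fee $m-h$ but not at the fee $m$. We show that the errors of many small steps have a small sum.

Fix $a<b$ and an integer $l\ge1$. Put $h=(b-a)/l$ and $m_k=b-kh$. Write $g^k=g_{m_k}$, and let

$$p_0=0,\qquad p_k=(v_{m_k}-v_{m_{k-1}})/h,\quad k=1,\dots,l.$$

**LEMMA 7.** *With this notation,*

$$\sum_{k=1}^l\int g^{k-1}\sqrt{p_k}\le\Big(\frac{h|S|}{\lambda}\int g_b\Big)^{1/2}.$$

PROOF. The form $\mathcal E(u,w)=-\int wLu=\int(\nabla u\cdot\nabla w+\lambda uw)$ is symmetric and nonnegative on $D$. By (3.5),

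$$-Lp_k=1-(g^{k-1}-g^k)/h.$$

Also $g^jp_k=0$ for $j\ge k$, because $p_k$ vanishes off $\Omega_{m_k}$ and $g^j$ vanishes on it. Consequently, for $k\ge1$,

$$\mathcal E(p_k,p_k)=\int p_k-\frac1h\int g^{k-1}p_k,\qquad\mathcal E(p_k,p_{k-1})=\int p_{k-1}. \tag{5.5}$$

In particular $\mathcal E(p_{k-1},p_{k-1})\le\int p_{k-1}$, which is trivially true for $k=1$ as well. Expanding the inequality $\mathcal E(p_k-p_{k-1},p_k-p_{k-1})\ge0$ now gives

$$\int g^{k-1}p_k\le h\int(p_k-p_{k-1}).$$

The right side telescopes, so $\sum_k\int g^{k-1}p_k\le h|S|/\lambda$.

On $\{p_k>0\}$ we have $g^{k-1}=g^{k-1}-g^k$, and this difference is nonnegative a.e. on $S$ by 3.2.B. Therefore $\sum_k\int_{\{p_k>0\}}g^{k-1}\le\int g_b$. The Cauchy–Schwarz inequality completes the proof. □

**5.3.** We can now prove the decrease of variation announced in Section 1.4.

**PROPOSITION 8.** *Let $S$ be compact and satisfy* (2.2). *For every bounded Borel reward and all $a<b$,*

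$$\operatorname{TV}(r_a)+\frac1n\int_a^b\operatorname{Per}(\Omega_m)\,dm\le\operatorname{TV}(r_b). \tag{5.6}$$

PROOF. Assume that $\operatorname{TV}(r_b)<\infty$, and apply Proposition 6 at $m=m_0,\dots,m_{l-1}$. By induction all the $\operatorname{TV}(r_{m_k})$ are finite. Adding the inequalities, and using subadditivity and Lemma 7, we get

$$\operatorname{TV}(r_a)+\frac{1-\lambda\rho}{n}\operatorname{TV}\Big(\sum_{k=1}^lh\Big(\frac{p_k}\rho\wedge1\Big)\Big)\le\operatorname{TV}(r_b)+\frac2\rho\Big(\frac{h|S|}{\lambda}\int g_b\Big)^{1/2}. \tag{5.7}$$

Let $-q_m(x)$ be the right derivative of $v_m(x)$ with respect to $m$. By 3.2.A, $q_m(x)$ is nonincreasing in $m$, and it is strictly positive exactly when $m<M(x)$. Convexity also gives $q_{m_{k-1}}\le p_k\le q_{m_k}$. The sum in (5.7) therefore differs by at most $h$ from

$$\int_a^b\Big(\frac{q_m(x)}\rho\wedge1\Big)\,dm.$$

As $\rho\downarrow0$, this integral increases to $(M(x)\wedge b-a)^+$.

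In (5.7), let $l\to\infty$ and then $\rho\downarrow0$. Two applications of lower semicontinuity yield

$$\operatorname{TV}(r_a)+\frac1n\operatorname{TV}\big((M\wedge b-a)^+\big)\le\operatorname{TV}(r_b).$$

By 2.2.B this is (5.6). □

PROOF OF THEOREM 1 FOR COMPACT $S$. Take $a<\inf r$ and $b>\sup r$. Then $r_b=r$, and the integral in (5.6) equals $\operatorname{TV}(M)$. □

PROOF OF THEOREM 2 FOR COMPACT $S$. Assume that $\operatorname{Per}(G)<\infty$, and let $F(m)=\operatorname{TV}(r_m)$. Since $M\le1$, we have $F(1)=\operatorname{Per}(G)$. For $0<m<1$, the inequality $g_m\ge0$ forces $r=0$ a.e. off $\Omega_m$, so $F(m)=m\operatorname{Per}(\Omega_m)$. By (5.6), $F$ is nondecreasing and

$$F(b)\ge F(a)+\frac1n\int_a^b\frac{F(t)}t\,dt\ge F(a)\Big(1+\frac1n\log\frac ba\Big),\qquad0<a<b\le1.$$

Apply this along a geometric partition of $[m,1]$ into $l$ intervals, and let $l\to\infty$. The result is $F(1)\ge m^{-1/n}F(m)$, which is (2.4). □

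REMARK. Suppose that (2.2) is weakened to $\operatorname{Ric}\ge-2\beta(1-1/n)-K$, with $K\ge0$. Then (4.1) holds with $K\int|\nabla u|$ subtracted from its right side, and (5.1) holds with $hK\int|\nabla p|$ added to its right side. By (5.5), $\int|\nabla p_k|^2\le|S|/\lambda$. The same proof therefore gives

$$\operatorname{TV}(M)\le n\operatorname{TV}(r)+nK\lambda^{-1/2}|S|\,(\sup r-\inf r).$$

Thus, on every compact $S$ and for every $\beta>0$, a bounded reward of finite variation has an index of finite variation.

## 6. Euclidean arms.

**6.1.** Let $S=R^n$ and $\operatorname{TV}(r)<\infty$. Put $C_R=(-R,R)^n$. Let $r^R$ be the function that agrees with $r$ on $C_R$ and is symmetric about the hyperplane of each face of $C_R$. It has period $4R$ in each variable, so it may be regarded as a reward on a flat torus made of $2^n$ copies of $C_R$. The traces of $r^R$ on the two sides of a face coincide, and hence its derivative does not charge the faces ([2], Chapter 3). Its total variation on the torus is therefore

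$$2^n\operatorname{TV}(r;C_R)\le2^n\operatorname{TV}(r).$$

A Brownian motion with a given starting point generates the same filtration as its projection to the torus. So the index $M^R$ of $r^R$ is the same whether it is computed on $R^n$ or on the torus. It also shares the symmetries of $r^R$. The compact case of Theorem 1 gives

$$\operatorname{TV}(M^R;C_R)\le n\operatorname{TV}(r). \tag{6.1}$$

If $r=1_G$, the compact case of Theorem 2 gives in the same way

$$\operatorname{Per}(\{M^R>m\};C_R)\le m^{-(n-1)/n}\operatorname{Per}(G). \tag{6.2}$$

**6.2.** It remains to check that distant rewards have little effect on the index. For a bounded stopping time $\tau$, Itô's formula gives

$$0\le E_x\big[e^{-\beta\tau}|X(\tau)-x|^2\big]=E_x\int_0^\tau e^{-\beta t}\big(n-\beta|X(t)-x|^2\big)\,dt.$$

By monotone convergence, every stopping time satisfies

$$E_x\int_0^\tau e^{-\beta t}|X(t)-x|^2\,dt\le\frac n\beta\,E_x\int_0^\tau e^{-\beta t}\,dt. \tag{6.3}$$

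PROOF OF THEOREMS 1 AND 2 FOR $S=R^n$. For $x\in C_R$ and all $y$,

$$|r(y)-r^R(y)|\le2\sup|r|\,\frac{|y-x|^2}{\operatorname{dist}(x,\partial C_R)^2}.$$

By (2.1) and (6.3),

$$|M(x)-M^R(x)|\le\frac{2n\sup|r|}{\beta\operatorname{dist}(x,\partial C_R)^2}.$$

Thus $M^R\to M$ locally uniformly as $R\to\infty$, and (2.3) follows from (6.1).

If $\{M=m\}$ is a null set, the indicators of $\{M^R>m\}$ converge a.e. to that of $\Omega_m$, and (2.4) follows from (6.2). This covers all but countably many $m$. The remaining values follow from 2.2.A, since $\Omega_{m'}$ increases to $\Omega_m$ as $m'\downarrow m$. □

## 7. Rewards carried by a ball.

**7.1.** Let $S$ be $R^n$, or a compact manifold of constant sectional curvature $-\theta^2\le0$, and let $R_0\le\infty$ be its injectivity radius. Write $B(t)$ for the open ball of radius $t$ about a fixed point. Put $\operatorname{sn}(t)=\theta^{-1}\sinh\theta t$, with $\operatorname{sn}(t)=t$ in the flat case. For $t<R_0$, the perimeter of $B(t)$ is proportional to $\omega(t)=\operatorname{sn}(t)^{n-1}$. Let $\psi\ge1$ solve

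$$(\omega\psi')'=\lambda\omega\psi,\qquad\psi(0)=1,\quad\psi'(0)=0,$$

and put $I(t)=\int_0^t\omega(s)\psi(s)\,ds$.

Take $r=1_{B(\alpha)}$ with $0<\alpha<R_0$. For $0<m<1$, define $R=R(m)>\alpha$ by

$$mI(R)=I(\alpha). \tag{7.1}$$

We claim that

$$\Omega_m=B(R(m))\qquad\text{whenever }R(m)<R_0. \tag{7.2}$$

To see this, consider the radial function that vanishes outside $B(R)$ and is given inside by

$$v(t)=\psi(t)\int_t^R\frac{I(s\wedge\alpha)-mI(s)}{\omega(s)\psi(s)^2}\,ds.$$

The integrand is positive on $(0,R)$ and tends to 0 at both ends. Hence $v$ is of class $C^1$ on $S$ and is positive exactly on $B(R)$. Inside the ball,

$$Lv=\frac1{\omega\psi}\big(\omega\psi^2(v/\psi)'\big)'=m-r,$$

while outside it $Lv+r-m=-m<0$. So $v$ belongs to $D$ and solves (3.2) with $f=r-m$. The derivation of (3.3) from (3.1) is valid on $R^n$ as well, and (7.2) follows.

On $R^n$, $\psi\to1$ locally uniformly as $\beta\downarrow0$. Then $R(m)\to\alpha m^{-1/n}$, as stated in Section 1.2.

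**7.2.** By (7.2) and the coarea formula,

$$\frac{\operatorname{TV}(M)}{\operatorname{TV}(r)}\ge\int_0^1\frac{\omega(R(m))}{\omega(\alpha)}\,1_{\{R(m)<R_0\}}\,dm. \tag{7.3}$$

PROOF OF THEOREM 3. (a) In the flat case $I(t)\sim t^n/n$ as $t\downarrow0$. For fixed $m$ and $\beta$, (7.1) shows that $R(m)/\alpha\to m^{-1/n}$ as $\alpha\downarrow0$. Therefore

$$\operatorname{Per}(\Omega_m)/\operatorname{Per}(B(\alpha))\to m^{-(n-1)/n},$$

and (2.4) is sharp. By Fatou's lemma and (1.1), the right side of (7.3) has lower limit at least $n$. So (2.3) is sharp too.

(b) Define $\theta>0$ by $K=(n-1)\theta^2$. The assumption on $K$ says that $\lambda<n\theta^2$. The function $c(t)=\cosh\theta t$ satisfies $(\omega c')'=n\theta^2\omega c$. Hence, for $t>0$,

$$\big(\omega(\psi'c-\psi c')\big)'=(\lambda-n\theta^2)\,\omega\psi c<0,$$

so $\psi/c$ is strictly decreasing. Since $(\operatorname{sn}^n)'=n\omega c$, the ratio $nI(t)/\operatorname{sn}(t)^n$ is the average of $\psi/c$ over $(0,t)$ with weight $\omega c$. It is therefore strictly decreasing as well. By (7.1), $m>(\operatorname{sn}\alpha/\operatorname{sn}R(m))^n$, and since $n\ge2$ this gives

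$$\frac{\omega(R(m))}{\omega(\alpha)}>m^{-(n-1)/n},\qquad0<m<1.$$

Fix $\alpha=1$. By (1.1) and monotone convergence, the right side of (7.3) exceeds $n$ once $R_0$ is large enough.

Compact manifolds of curvature $-\theta^2$ exist in every dimension $n\ge2$ [6]. Their fundamental groups are finitely generated linear groups, and hence residually finite. Suitable finite covers therefore have arbitrarily large injectivity radius. □

REMARK. At the critical discount rate $2\beta=n\theta^2$ we have $\psi=c$. Then (2.4) is an equality for every ball and every $m$ with $R(m)<R_0$.

## 8. Arms with drift.

**8.1.** Let $S$ be compact and let $U$ be a smooth function on $S$. Suppose that the arm has generator $\frac12\Delta_U$, where

$$\Delta_U=\Delta-\nabla U\cdot\nabla.$$

The arm is reversible with respect to the measure $\mu$ with density $e^{-U}$. Every reversible diffusion on $S$ with smooth nondegenerate coefficients has this form for a suitable metric. Define $\operatorname{TV}_\mu$ and $\operatorname{Per}_\mu$ as in Section 2.2, with volume replaced by $\mu$ and $\operatorname{div}\Psi$ replaced by $\operatorname{div}\Psi-\nabla U\cdot\Psi$. The role of $n$ is now taken by the dimension parameter of Bakry and Émery (see [3]).

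**THEOREM 9.** *Let $S$ be compact, and suppose that for some real number $N>n$,*

$$\operatorname{Ric}+\nabla^2U-\frac{dU\otimes dU}{N-n}\ge-2\beta\Big(1-\frac1N\Big). \tag{8.1}$$

*Then $\operatorname{TV}_\mu(M)\le N\operatorname{TV}_\mu(r)$ for every bounded Borel reward $r$. If $r=1_G$, then $\operatorname{Per}_\mu(\Omega_m)\le m^{-(N-1)/N}\operatorname{Per}_\mu(G)$ for $0<m<1$.*

PROOF. Put $L=\Delta_U-\lambda$ and take all integrals with respect to $\mu$. Sections 3 and 5 use only the ellipticity and symmetry of $L$, together with Lemma 5. It therefore suffices to prove that lemma with $\Delta_U$ and $N$ in place of $\Delta$ and $n$.

Bochner's formula holds for $\Delta_U$ with $\operatorname{Ric}+\nabla^2U$ in place of $\operatorname{Ric}$. Keep the same $Y$, and put $y=\nabla U\cdot\nabla u$, so that $\Delta u=\Delta_Uu+y$. Instead of (4.3) we have

$$\begin{aligned}|\nabla^2u|^2+\kappa\Delta_Uu&=|Y|^2-\kappa(\Delta_Uu+N\kappa)+(N-n)\kappa^2-2\kappa y\\&\ge|Y|^2-\kappa(\Delta_Uu+N\kappa)-\frac{y^2}{N-n}.\end{aligned}$$

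The last term is the one allowed for in (8.1). The rest of the proof of Lemma 5 is unchanged. □

For a given arm and any given $N>n$, condition (8.1) holds for all sufficiently large $\beta$.

## 9. Future research.

**9.1.** Our proof uses reversibility in Lemma 7 and ellipticity throughout. Arms that come from Bayesian learning usually have neither property, since the posterior variance is a state variable without noise. It would be of interest to know whether an inequality like (2.3) survives for them. Even for Brownian arms, we do not know whether the derivative of the index can have a singular part when the reward is not Lipschitz.

**9.2.** Area is a static measure of switching. In the one-dimensional example of [16], Section 4.5, the switching that is actually performed is described by a local time. For arms in $R^n$ the corresponding quantity should weight each switching surface by the way the controlled process meets it. We have no sharp bound for that quantity in terms of the rewards.
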